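# A bandit type problem without gradient structure

Claude

*Autonomous unpublished manuscript*

Let $S=\{e^0,\dots,e^d\}$ be the canonical basis of $\mathbf R^{d+1}$, $\Delta$ its convex hull, and $f=(f_0,\dots,f_d):\Delta\to\mathbf R^{d+1}$ a continuous map. Think of $S$ as a set of arms, arm $i$ paying $f_i(x)$ when the frequencies of past choices are $x$. For a *strategy* $X=(X_1,X_2,\dots)$ with values in $S$ put

$$\bar X_n=\frac{X_1+\dots+X_n}{n},\qquad Q(X)=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\langle X_{k+1},f(\bar X_k)\rangle ,$$

and let

$$v=\sup_X Q(X),\qquad q(x)=\langle x,f(x)\rangle,\qquad Q^*=\max_\Delta q .$$

A strategy whose frequencies converge to $x$ earns $q(x)$, so $v\ge Q^*$. Benaïm and Ben Arous (2003, Theorem 4) proved that $v=Q^*$ if $f$ has a *gradient structure*, that is, if for some $C^1$ function $V$

$$\langle f(x),\xi\rangle=\langle\nabla V(x),\xi\rangle\quad\text{for all }x\in\Delta,\ \xi\in T=\Big\{\xi:\sum_i\xi_i=0\Big\}.\tag{1}$$

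(A $C^k$ function on $\Delta$ means one that extends to a $C^k$ function near $\Delta$.) Condition (1) is automatic with two arms. With more arms it is destroyed by arbitrarily small perturbations, and the same authors gave examples in which $v>Q^*$. This leaves a question:

*How much can be earned without a gradient structure, and when is it more than $Q^*$?*

Call *plan* a measurable map $u:(0,\infty)\to\Delta$. Its frequency and its average payoff at time $t$ are

$$x_u(t)=\frac1t\int_0^tu(s)\,ds,\qquad y_u(t)=\frac1t\int_0^t\langle u(s),f(x_u(s))\rangle\,ds .$$

For a closed set $A\subset\Delta$ and $x\in A$, consider the finite horizon problem

$$R(x,A)=\max\{y_u(1):\ x_u(1)=x,\ x_u(t)\in A\text{ for }0<t\le1\}.$$

**Theorem 1.** *Let $f$ be any continuous map.*

(a) *Some strategy attains $v$, and*

$$v=\max_A\ \inf_{x\in A}R(x,A)=\inf_V\ \max_{x\in\Delta}R\big(x,\{V\ge V(x)\}\big).$$

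*Here $A$ ranges over the nonempty closed subsets of $\Delta$, and $V$ over the continuous functions on $\Delta$, or just the polynomials.*

(b) *For every $\epsilon>0$ there is a periodic step function $\Theta:\mathbf R\to S$ such that $X_n=\Theta(\log n)$ satisfies $Q(X)\ge v-\epsilon$.*

Thus each set certifies a lower bound, each function certifies an upper bound, and there is no gap. Restricting $A$ to single points gives $Q^*$. In particular, $v=Q^*$ if and only if $\inf_AR(\cdot,A)\le Q^*$ for every $A$.

The second theorem gives criteria that can be checked on $f$. Let $w:\Delta\to(0,\infty)$ be continuous and let $V$ be $C^1$. We call the pair $(w,V)$ *monotone* if, for $x,x'\in\Delta$ and $\lambda>0$,

$$V(x)=V(x')\ \text{ and }\ \lambda x\le x'\text{ coordinatewise}\quad\Longrightarrow\quad\lambda w(x)\le w(x').\tag{2}$$

Since $\lambda x\le x'$ forces $\lambda\le1$, every pair $(1,V)$ is monotone.

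**Theorem 2.** (a) *If $(w,V)$ is monotone and*

$$f_i(x)\le c+w(x)\langle\nabla V(x),e^i-x\rangle\quad\text{for all }i\text{ and }x,\tag{3}$$

*then $v\le c$. In particular, $v=Q^*$ whenever (1) holds with $w\nabla V$ in place of $\nabla V$.*

(b) *Suppose that $f$ is $C^1$ and $v=Q^*$. Let $x^*$ be a maximizer of $q$, $I$ its support, and $T_I$ the space of vectors of $T$ supported by $I$. On $T_I$ define*

$$a(\xi)=\langle f(x^*),\xi\rangle,\qquad\Omega(\xi,\xi')=\langle Df(x^*)\xi,\xi'\rangle-\langle Df(x^*)\xi',\xi\rangle .$$

*Then there is a linear form $\ell$ on $T_I$ such that*

$$\Omega(\xi,\xi')=\ell(\xi)a(\xi')-\ell(\xi')a(\xi)\quad\text{and}\quad\ell(e^i-x^*)\ge-1\ \text{ for all }i\in I.\tag{4}$$

The theorem of Benaïm and Ben Arous is the case $w=1$ of part (a). Part (b), with $\ell$ in the role of $d\log w$, says that a monotone integrating factor is necessary to first order at every maximizer. We do not claim that the two criteria coincide for every $f$, but they match in the classes studied below.

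The closest later work is that of Pagès (2005), who gave an elementary proof of $v=Q^*$ under (1), based on a variant of Kronecker's lemma. The idea of looking at the times when a potential is lowest comes from his argument. Ashkenazi-Golan, Karos and Lehrer (2024) obtain the same equality for $f_i(x)=c_i(1-\gamma x_i)$, which satisfies (1). Deng, Schneider and Sivan (2019) use a control problem to describe finite horizon play against a learner, and Guruganesh et al. (2024) use a potential to bound dynamic gains in a contracting problem with uncertain horizon. We know of no earlier description of $v$ for general $f$.

Section 1 applies the two theorems to repeated games, and Sections 2 and 3 prove them. Section 4 shows that with three arms equation (1) can be replaced by a sharp inequality. It also shows that, near a nondegenerate gradient structure, the equality $v=Q^*$ is stable exactly when the best mixture uses at most three arms.

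## 1. Replies to fictitious-play type strategies

Consider a repeated finite game in which player 1 has action set $S$ and payoff matrix $K$. As in Benaïm and Ben Arous (2003, Section 1), let player 2 draw her action at stage $n+1$ from the mixed action $\Psi(\bar X_n)$, where $\Psi$ is continuous and $X$ lists the actions of player 1. Put $f=K\Psi$, and let $\underline P$ be the lower limit of the average payoffs of player 1.

**Theorem 3.** *Every behavior strategy of player 1 gives $\underline P\le v$ almost surely, and some deterministic sequence of actions gives equality.*

*Proof:* Given the past and $X_{n+1}$, the expected payoff at stage $n+1$ is $\langle X_{n+1},f(\bar X_n)\rangle$. The strong law for bounded martingale differences gives $\underline P=Q(X)$ almost surely. Apply Theorem 1. **QED**

Now let the game be symmetric and zero-sum, so that $K^\top=-K$. Let player 2 copy a uniformly sampled past action of player 1, so that $f(x)=Kx$ and $q\equiv0$. She is unbeatable precisely when $v=0$.

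**Corollary 1.** *Let $K\ne0$ be antisymmetric and $f(x)=Kx$. Then $v=0$ if and only if $K$ has rank two and*

$$Kx=tKx',\quad x,x'\in\Delta\quad\Longrightarrow\quad t\le2.\tag{5}$$

*Proof:* Suppose $v=0$. Apply Theorem 2(b) at an interior point $x$, and put $p_i=2+\ell(e^i-x)\ge1$. Then $\langle p,x\rangle=2$ and $\langle p,\cdot\rangle=\ell$ on $T$. The identity

$$2\langle K\xi,\xi'\rangle=\langle p,\xi\rangle\langle Kx,\xi'\rangle-\langle p,\xi'\rangle\langle Kx,\xi\rangle$$

holds on $T\times T$ by (4), and it holds when $\xi=x$. Both sides are bilinear and antisymmetric, so it holds everywhere. As $K\neq0$, the vectors $p$ and $Kx$ are independent, $K$ has rank two, and $\ker K\perp p$.

Hence $Kx=tKx'$ gives $2=t\langle p,x'\rangle$, and so $t\le2$. This proves (5) for interior $x$. A violation with $x$ on the boundary would give one with $x$ interior: add the same small positive vector to $x$ and to $tx'$, and normalize.

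Conversely, assume rank two and (5). Then $0\notin K\Delta$, so by separation the range of $K^\top=-K$ contains a vector $p$ with positive coordinates. Write $K=\pi p^\top-p\pi^\top$ with $\pi\in\mathbf R^{d+1}$, and set

$$V(x)=\frac{\langle\pi,x\rangle}{\langle p,x\rangle},\qquad w(x)=\langle p,x\rangle^2 .$$

Then $Kx=w(x)\nabla V(x)=\langle p,x\rangle(\pi-V(x)p)$. By (5), $\langle p,\cdot\rangle$ varies by a factor of at most $2$ on each level set of $V$.

Let $x,x',\lambda$ be as in (2). If $\lambda=1$ then $x=x'$. Otherwise $x'=\lambda x+(1-\lambda)x''$ with $x''\in\Delta$ on the same level set, and

$$\langle p,x'\rangle\ge\frac{1+\lambda}{2}\langle p,x\rangle\ge\sqrt\lambda\,\langle p,x\rangle .$$

So $(w,V)$ is monotone, and Theorem 2(a) applies. **QED**

For example, take $d=2$ and

$$K_{10}=K_{21}=1,\qquad K_{20}=\gamma.\tag{6}$$

The kernel is spanned by $(1,-\gamma,1)$, so (5) fails if $\gamma\le0$. If $\gamma>0$ and $x-tx'=r(1,-\gamma,1)$ with $t\ge0$, then $-1/\gamma\le r\le1/2$ and $t=1-r(2-\gamma)$. The largest $t$ is therefore $\max(\gamma/2,2/\gamma)$, reached when $\{x,x'\}=\{e^1,(e^0+e^2)/2\}$. Hence

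$$v=Q^*\iff1\le\gamma\le4,$$

whereas (1) holds only for $\gamma=2$. By comparison, copying the opponent's *last* action is unbeatable only in exact potential games (Duersch, Oechssler and Schipper, 2014).

## 2. Proof of Theorem 1

Rescaling a plan $u$ to $u(s\,\cdot)$ changes $x_u$ and $y_u$ to $x_u(s\,\cdot)$ and $y_u(s\,\cdot)$. We write $u_k\to u$ if $\int_0^tu_k\to\int_0^tu$ for every $t$.

**Lemma 1.** (i) *Every sequence of plans has a convergent subsequence.*

(ii) *If $u_k\to u$, then $x_{u_k}\to x_u$ and $y_{u_k}\to y_u$ locally uniformly on $(0,\infty)$.*

(iii) *If $x_u(t)-x_{u'}(t)\to0$ as $t\to\infty$, then $y_u(t)-y_{u'}(t)\to0$.*

*Proof:* (i) Apply the Arzelà–Ascoli theorem to the primitives. Any limit is Lipschitz and has difference quotients in $\Delta$, so its derivative is a plan.

(ii) By definition $x_{u_k}\to x_u$ pointwise. In $L^2(0,t)$ we have $u_k\to u$ weakly and, by dominated convergence, $f(x_{u_k})\to f(x_u)$ strongly. Hence $y_{u_k}(t)\to y_u(t)$. The convergence is locally uniform because the functions $tx_{u_k}(t)$ and $ty_{u_k}(t)$ are uniformly Lipschitz.

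(iii) Given $t_k\to\infty$, pass to a subsequence along which $u(t_k\,\cdot)$ and $u'(t_k\,\cdot)$ converge. The two limits have the same frequencies, so they agree almost everywhere. By (ii), $y_u(t_k)-y_{u'}(t_k)\to0$ along this subsequence. **QED**

The constant plan $x$ is admissible for $R(x,A)$, and by Lemma 1 the maximum defining $R$ is attained. So is

$$M(V)=\max\{y_u(1):V(x_u(t))\ge V(x_u(1))\text{ for }0<t\le1\}=\max_xR\big(x,\{V\ge V(x)\}\big).$$

Identify a strategy $X$ with the plan $t\mapsto X_{\lceil t\rceil}$. Then $x_X(t)=\bar X_n+O(1/n)$ on $[n,n+1]$, and uniform continuity of $f$ gives $Q(X)=\liminf_{t\to\infty}y_X(t)$.

**Lemma 2.** *For every plan $u$ there is a strategy $X$ with $\bar X_n-x_u(n)\to0$. Any such strategy has $Q(X)=\liminf_{t\to\infty}y_u(t)$.*

*Proof:* We use the standard greedy rounding. Put $D_n=\int_0^nu-\sum_{k\le n}X_k$, and let $X_{n+1}=e^i$, where $i$ indexes a largest coordinate of $D_n+\int_n^{n+1}u$. That coordinate is positive, since the coordinates sum to one. By induction all coordinates of $D_n$ exceed $-1$. They sum to zero, so $D_n$ is bounded. The second assertion follows from Lemma 1(iii). **QED**

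*Proof of part (a)*

We pass from a strategy to a set (Lemma 3) and from a set back to a plan (Lemma 4). We then remove from $\Delta$, layer by layer, the points that cannot be reached with a good payoff. Either a good set survives, or the order of removal defines a potential (Lemma 5).

**Lemma 3.** *Let $L$ be the limit set of $(\bar X_n)$. Then $R(x,L)\ge Q(X)$ for every $x\in L$.*

*Proof:* Choose $n_k\to\infty$ such that $\bar X_{n_k}\to x$ and the plan $X$ rescaled by $n_k$ converges to some $u$. Then $x_u(t)=\lim_k x_X(n_kt)\in L$ for all $t>0$. Moreover $x_u(1)=x$ and $y_u(1)=\lim_ky_X(n_k)\ge Q(X)$. **QED**

**Lemma 4.** *If $A$ is nonempty and closed and $R(\cdot,A)\ge c$ on $A$, then some plan satisfies $y_u(t)\ge c$ for all $t>0$.*

*Proof:* As in the cycle lemma of Dvoretzky and Motzkin (1947), we cut a path where its cumulative gain is lowest. Fix $c'<c$, and let $C>0$ bound all the $|f_i-c'|$. Fix also $t_0>0$ and $x^0\in A$.

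Suppose $t_k>0$ and $x^k\in A$ are given. By hypothesis and rescaling, there is a plan $u_k$ with

$$x_{u_k}(t_k)=x^k,\qquad x_{u_k}((0,t_k])\subset A,\qquad y_{u_k}(t_k)\ge c.$$

The function $E_k(t)=\int_0^t(\langle u_k,f(x_{u_k})\rangle-c')$ is $C$-Lipschitz, with $E_k(0)=0$ and $E_k(t_k)\ge(c-c')t_k$. Let $t_{k+1}$ minimize it on $[0,t_k]$. Then

$$t_{k+1}\le\Big(1-\frac{c-c'}{C}\Big)t_k,\qquad E_k(t)-E_k(t_{k+1})\ge0\quad\text{for }t_{k+1}\le t\le t_k.\tag{7}$$

If $t_{k+1}=0$, stop. Otherwise continue with $x^{k+1}=x_{u_k}(t_{k+1})\in A$.

By (7) the intervals $(t_{k+1},t_k]$ cover $(0,t_0]$. Let $u=u_k$ on $(t_{k+1},t_k]$, and extend $u$ arbitrarily beyond $t_0$. We have

$$\int_{t_{k+1}}^{t_k}u=t_kx^k-t_{k+1}x^{k+1},$$

the last term being zero if $t_{k+1}=0$. Telescoping gives $x_u(t_k)=x^k$, and hence $x_u=x_{u_k}$ on $(t_{k+1},t_k]$. Summing the second inequality of (7) over the pieces now yields $y_u\ge c'$ on $(0,t_0]$. Let $c'\uparrow c$ and $t_0\to\infty$, and apply Lemma 1. **QED**

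**Lemma 5.** *For every $c\in\mathbf R$, either $R(\cdot,A)\ge c$ on some nonempty closed set $A$, or $M(V)<c$ for some continuous $V$.*

*Proof:* The argument adapts the min-max description of the degeneracy of a graph (see Matula and Beck, 1983). Put $A_0=\Delta$ and

$$B_k=\{x\in A_k:R(x,A_k)\ge c\},\qquad A_{k+1}=\{x\in\Delta:\operatorname{dist}(x,B_k)\le2^{-k}\}.$$

These sets are closed by Lemma 1. Since $R(x,A)$ is nondecreasing in $A$, induction shows that both sequences decrease.

Suppose no $B_k$ is empty. Then $A=\bigcap B_k$ is nonempty, and it equals $\bigcap A_k$. For $x\in A$, a subsequential limit of optimal plans for the problems $R(x,A_k)$ shows that $R(x,A)\ge c$.

Otherwise let $m$ be the first index with $B_m=\emptyset$, so that $A_{m+1}=\emptyset$. For $0\le k<m$ set

$$\phi_k(x)=\max\{0,\,1-2^k\operatorname{dist}(x,A_{k+1})\}.$$

This function equals $1$ exactly on $A_{k+1}$. It vanishes outside $A_k$: if $k\ge1$ and $\phi_k(x)>0$, then $\operatorname{dist}(x,B_{k-1})\le\operatorname{dist}(x,B_k)<2^{1-k}$.

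Thus $V=\sum_{k<m}\phi_k$ satisfies $k\le V<k+1$ on $A_k\setminus A_{k+1}$, for $0\le k\le m$. If $x\in A_k\setminus A_{k+1}$, then $\{V\ge V(x)\}\subset A_k$ and $x\notin B_k$, so

$$R\big(x,\{V\ge V(x)\}\big)\le R(x,A_k)<c .$$

As the maximum defining $M(V)$ is attained, $M(V)<c$. **QED**

We can now prove part (a). For any $A$ and any continuous $V$, evaluating at a minimizer of $V$ on $A$ gives $\inf_AR(\cdot,A)\le M(V)$. With Lemma 3 this yields

$$v\le\sup_A\inf_{x\in A}R(x,A)\le\inf_VM(V)=:c .$$

For this $c$ the second alternative of Lemma 5 is impossible, so the first holds. Lemmas 4 and 2 then give a strategy with $Q(X)\ge c$. Hence the three numbers are equal and both suprema are attained.

Finally, Lemma 1 gives $\limsup_kM(V_k)\le M(V)$ whenever $V_k\to V$ uniformly. So polynomials suffice. **QED**

*Proof of part (b)*

By part (a) and Lemma 4, some plan $u$ has $y_u\ge v$ everywhere. Fix $\delta>0$. Two terms of the bounded sequence $(x_u(2^k),y_u(2^k))$ are within $\delta$ of each other. After rescaling we therefore have, for some $r\ge2$,

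$$|x_u(r)-x_u(1)|\le\delta,\qquad|y_u(r)-y_u(1)|\le\delta .$$

Let $\tilde u$ agree with $u$ on $[1,r)$ and satisfy $\tilde u(rt)=\tilde u(t)$ for all $t>0$. Then $x_{\tilde u}$ and $y_{\tilde u}$ have the same invariance, so

$$(r-1)x_{\tilde u}(1)=\int_1^ru=rx_u(r)-x_u(1).$$

Hence $|x_{\tilde u}(1)-x_u(1)|\le2\delta$. The same bound holds throughout $[1,r]$, because $t(x_{\tilde u}(t)-x_u(t))$ is constant there.

On $[1,r)$ the payoff rates of the two plans thus differ by at most $\omega(2\delta)$, where $\omega$ is a common modulus of continuity of the $f_i$. The same computation for $y$ gives $y_{\tilde u}\ge y_u-2\delta-\omega(2\delta)$, first at $t=1$ and then on $[1,r]$. For small $\delta$ we obtain $y_{\tilde u}\ge v-\epsilon/2$.

Cut $[1,r)$ into $k$ equal intervals. On each, play $e^0,\dots,e^d$ in turn, for durations that preserve the integral of $\tilde u$. Extend the result to a plan with $u_k(rt)=u_k(t)$. Then $u_k\to\tilde u$, so for large $k$ we have $y_{u_k}\ge v-\epsilon$ on $[1,r]$, and hence everywhere.

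Put $\Theta(s)=u_k(e^s)$ and $X_n=\Theta(\log n)$. The plan $u_k$ has $O(\log n)$ jumps in $[1,n]$, so $\bar X_n-x_{u_k}(n)\to0$. Apply Lemma 2. **QED**

*Remark:* The proof of Lemma 3 also locates the unfavorable dates. Fix a polynomial $V$ with $M(V)\le v+\epsilon$. Whatever the strategy, the average payoff is asymptotically at most $v+\epsilon$ along every sequence of dates at which $V(\bar X_n)$ tends to its lower limit.

## 3. Proof of Theorem 2

*Proof of part (a)*

By Theorem 1 it suffices to show that $M(V)\le c$. Let $u$ be admissible for $M(V)$, and put

$$\phi(t)=V(x_u(t)),\qquad W(t)=t\,w(x_u(t)).$$

Since $t\dot x_u=u-x_u$ almost everywhere, (3) gives

$$y_u(1)-c\le\int_0^1W\dot\phi\,dt,$$

and the integrand is bounded. If $s<t$, then $sx_u(s)\le tx_u(t)$. So by (2),

$$s<t\ \text{ and }\ \phi(s)=\phi(t)\quad\Longrightarrow\quad W(s)\le W(t).\tag{8}$$

The function $\phi$ is Lipschitz on $[\delta,1]$ for each $\delta\in(0,1)$. The area formula (Evans and Gariepy, 1992, Section 3.3) states that, for bounded Borel $g$,

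$$\int_\delta^1g\,|\dot\phi|\,dt=\int_{\mathbf R}\ \sum_{t\in[\delta,1]:\,\phi(t)=r}g(t)\ dr .$$

Taking indicator functions for $g$ shows that, for almost every $r$, the level set consists of finitely many interior points $t_1<\dots<t_m$, at each of which $\dot\phi$ exists and is nonzero.

The signs of the $\dot\phi(t_j)$ alternate. The last is negative, because $\phi(1)$ is the minimum of $\phi$. For $g=W\operatorname{sign}\dot\phi$ the inner sum is therefore

$$-W(t_m)+W(t_{m-1})-W(t_{m-2})+\cdots,$$

which is nonpositive by (8) and $W>0$. Thus $\int_\delta^1W\dot\phi\le0$, and letting $\delta\to0$ gives $y_u(1)\le c$.

For the last assertion, write $f_i(x)=q(x)+\langle f(x),e^i-x\rangle$ and take $c=Q^*$. **QED**

*Proof of part (b)*

We test the equality $v=Q^*$ on small loops near $x^*$. Put $J=Df(x^*)$, and let $H$ be the interior, relative to $T_I$, of the convex hull of $\{e^i-x^*:i\in I\}$. Then $0\in H$.

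**Lemma 6.** *Let $\xi:\mathbf R\to T_I$ be a periodic polygonal path with velocities in $H$ and $a(\xi)\ge0$. Then the mean $\mu$ of $h=\langle J\xi,\dot\xi\rangle-a(\xi)$ over a period is nonpositive.*

*Proof:* Set $z(s)=x^*+\epsilon\xi(s/\epsilon)$. For small $\epsilon>0$ the formula $u(e^s)=z(s)+\dot z(s)$ defines a plan, and $x_u(e^s)=z(s)$. The derivative of $q$ at $x^*$ vanishes on $T_I$. Hence the payoff rate at time $e^s$ is

$$q(z)+\langle f(z),\dot z\rangle=Q^*+a(\dot z(s))+\epsilon\langle J\xi,\dot\xi\rangle(s/\epsilon)+o(\epsilon),$$

uniformly in $s$. Average this, and integrate the term $a(\dot z)$ by parts:

$$y_u(e^s)=Q^*+\epsilon\,a(\xi(s/\epsilon))+\epsilon\int_{-\infty}^se^{r-s}h(r/\epsilon)\,dr+o(\epsilon).$$

As $h-\mu$ has a bounded primitive, the last integral is $\mu+O(\epsilon)$. Lemma 2 now gives $v\ge Q^*+\epsilon\mu+o(\epsilon)$, so $\mu\le0$. **QED**

Let $\eta\in T_I$ satisfy $a(\eta)\ge0$, and let $\sigma\in H\cap\ker a$. Apply Lemma 6 to the parallelogram with successive vertices $0$, $\eta$, $\eta+L\sigma$, $L\sigma$. Run the second side with velocity $\sigma$. Run the others slowly enough for their velocities to lie in $H$, the first and third in a time independent of $L$. Over one period,

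$$\int\langle J\xi,\dot\xi\rangle=L\,\Omega(\eta,\sigma),\qquad\int a(\xi)=L\,a(\eta)+O(1).$$

Letting $L\to\infty$ gives

$$\Omega(\eta,\sigma)\le a(\eta).\tag{9}$$

Taking $\pm\eta\in\ker a$ shows that $\Omega$ vanishes on $\ker a\times\ker a$. If $a=0$, take $\ell=0$.

Otherwise fix $\eta$ with $a(\eta)=1$. By (9), the form $\Omega(\eta,\cdot)$ is at most $1$ on $H\cap\ker a$. The Hahn–Banach theorem extends it from $\ker a$ to a linear form $-\ell$ on $T_I$ that is at most $1$ on $H$. This gives the inequalities in (4). The identity in (4) holds on $\ker a\times\ker a$ and on $\{\eta\}\times\ker a$, hence everywhere. **QED**

*Remarks:* • The identity in (4) implies the Frobenius condition $a\wedge\Omega=0$, which is void when $|I|\le3$. The appearance of an integrating factor parallels Carathéodory's (1909) treatment of the second law of thermodynamics.

• For $f$ of class $C^1$, condition (1) is equivalent to $v=Q^*$ holding for all the maps $(f_i+c_i+g)_i$, with constants $c_i$ and a common $C^1$ function $g$. Indeed, these changes preserve both (1) and $\Omega$. Given an interior point $x^*$, take $c_i=-f_i(x^*)$ and choose $g$ to make $q$ constant. Then $a=0$, so (4) forces $\Omega=0$ at $x^*$. Poincaré's lemma gives (1).

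## 4. Three arms and more than three arms

In this section we use $(x_1,\dots,x_d)$ as coordinates on $\Delta$ and put $b_i=f_i-f_0$ for $1\le i\le d$. Condition (1) reads $b=\nabla V$. For three arms and $b$ of class $C^1$, this is the equation $\partial_1b_2=\partial_2b_1$.

**Theorem 4.** *Let $d=2$. Suppose that $b$ is $C^1$ and that $b_2$ does not vanish on $\Delta$. If $\kappa=(\partial_1b_2-\partial_2b_1)/b_2$ satisfies*

$$x_1\kappa(x)\le1\quad\text{and}\quad(1-x_1)\kappa(x)\ge-1\qquad\text{on }\Delta,\tag{10}$$

*then $v=Q^*$. Neither constant in (10) can be improved.*

*Proof:* We first extend the data to the strip $[0,1]\times\mathbf R$. Extend $b_2$ to a nonvanishing $C^1$ function that is constant for large $|x_2|$. Extend $\kappa$ by projecting $x_2$ onto $[0,1-x_1]$ and multiplying by a compactly supported cutoff with values in $[0,1]$, equal to $1$ on $\Delta$. This preserves (10). Then extend $b_1$ by

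$$b_1(x_1,x_2)=b_1(x_1,0)+\int_0^{x_2}(\partial_1b_2-\kappa b_2)(x_1,s)\,ds .$$

The formula defining $\kappa$ now holds on the whole strip, and both $F=-b_1/b_2$ and $\partial_2F$ are bounded and continuous.

The graphs of the solutions of $dx_2/dx_1=F$ therefore partition the strip. Let $\psi(x)$ be the value at $x_1=0$ of the solution through $x$. By differentiable dependence on initial conditions, $\psi$ is $C^1$, with

$$\partial_1\psi=-F\,\partial_2\psi,\qquad\partial_2\psi=\exp\Big(-\int_0^{x_1}\partial_2F\Big),$$

the integral being taken along that solution. Set

$$V(x)=\int_0^{\psi(x)}b_2(0,s)\,ds,\qquad w=b_2/\partial_2V>0.$$

Then $b=w\nabla V$, the level sets of $V$ are the solution graphs, and $w=1$ on the line $x_1=0$. Along each graph,

$$\frac{d\log w}{dx_1}=\frac{\partial_1b_2+F\,\partial_2b_2}{b_2}+\partial_2F=\kappa.\tag{11}$$

By (10), $w/x_1$ is nonincreasing and $w/(1-x_1)$ is nondecreasing along each graph.

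Let $x,x',\lambda$ be as in (2). If $x_1'<x_1$, then $w(x')/w(x)\ge x_1'/x_1\ge\lambda$. If $x_1'>x_1$, then

$$\frac{w(x')}{w(x)}\ge\frac{1-x_1'}{1-x_1}=\frac{x_0'+x_2'}{x_0+x_2}\ge\lambda .$$

If $x_1'=x_1$, then $x'=x$. So $(w,V)$ is monotone, and $v=Q^*$.

For sharpness, take example (6) with $\gamma>0$. There

$$b_1=1+(\gamma-2)x_2,\qquad b_2=\gamma+(2-\gamma)x_1,\qquad\kappa=2(2-\gamma)/b_2 .$$

For $\gamma<2$ we have $\kappa>0$ and $\max x_1\kappa=2-\gamma$. For $\gamma>2$ we have $\kappa<0$ and $\min(1-x_1)\kappa=4/\gamma-2$. Since $v>Q^*$ for every $\gamma\notin[1,4]$, neither bound can be relaxed. **QED**

The last theorem holds for any $d$. It determines when the conclusion of Benaïm and Ben Arous survives a perturbation of their hypothesis.

**Theorem 5.** *Let $f$ be $C^2$ with a gradient structure. Suppose that $q$ has a unique maximizer $x^*$, with support $I$, and that $\langle\nabla q(x^*),e^j-x^*\rangle<0$ for $j\notin I$.*

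(i) *Suppose that $|I|\le2$, or that $|I|=3$ and the numbers $f_i(x^*)$, $i\in I$, are not all equal. Then $v(\tilde f)=Q^*(\tilde f)$ for every $\tilde f$ in a $C^2$ neighborhood of $f$.*

(ii) *In all other cases, in particular if $|I|\ge4$, there is an antisymmetric matrix $K$ such that $\tilde f(x)=f(x)+\epsilon Kx$ has $v(\tilde f)>Q^*(\tilde f)$ for every $\epsilon\ne0$.*

*Proof of (i):* Relabel the arms so that $I=\{0,\dots,s\}$. Write $x=(z,\zeta)$ with $z=(x_1,\dots,x_s)$ and $\zeta=(x_{s+1},\dots,x_d)$, and put $|\zeta|=\sum_{j>s}x_j$. Thus $x^*=(z^*,0)$. Let $b=\nabla U$, $\|\tilde f-f\|_{C^2}\le\epsilon$ and $\tilde b=b+h$. All constants and radii below are independent of $\tilde f$ and of the small number $\epsilon$.

We first find $r>0$ and $C^1$ functions $w(z),\varphi(z)$ with $\|w-1\|_{C^1}+\|\varphi\|_{C^1}=O(\epsilon)$ and

$$\tilde b_i(z,0)=w(z)\,\partial_i\big(U(z,0)+\varphi(z)\big)\qquad\text{for }1\le i\le s,\ |z-z^*|\le r.\tag{12}$$

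For $s=0$ take $w=1$ and $\varphi=0$. For $s=1$ take $w=1$, and let $\varphi$ be the primitive of $h_1(\cdot,0)$ vanishing at $z^*$.

For $s=2$ we may assume $b_2(x^*)\ne0$. Near $z^*$, the function $\kappa$ associated with $(\tilde b_1,\tilde b_2)(\cdot,0)$ is $O(\epsilon)$ in $C^1$. Carry out the construction of Theorem 4 locally, starting from the line $x_1=x_1^*$. On a fixed disc about $z^*$ it gives $(\tilde b_1,\tilde b_2)(\cdot,0)=w\nabla V_0$. The flow has uniformly bounded first derivatives, so integrating (11) gives $\|\log w\|_{C^1}=O(\epsilon)$. It follows that $\varphi=V_0-U(\cdot,0)$, normalized to vanish at $z^*$, is $O(\epsilon)$ in $C^1$. Multiplying $w-1$ and $\varphi$ by a fixed cutoff gives globally defined functions satisfying (12) on a smaller disc.

Now put

$$G=U(z,\zeta)-U(z,0)+\sum_{j>s}x_jh_j(z,0),\qquad V=U(z,0)+\varphi(z)+\frac{G}{w(z)} .$$

Since $G=O(|\zeta|)$, differentiation gives

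$$w\,\partial_jV=b_j(z,\zeta)+h_j(z,0)\qquad(j>s),$$

$$w\,\partial_iV=w\,\partial_i\big(U(z,0)+\varphi\big)+b_i(z,\zeta)-b_i(z,0)+O(\epsilon|\zeta|)\qquad(i\le s).$$

Let $\rho(x)=|\zeta|+\mathbf 1_{\{|z-z^*|>r\}}$. By (12) and the bounds on $w$ and $\varphi$, we have $\tilde b-w\nabla V=O(\epsilon\rho)$. Hence, for every arm $i$,

$$\tilde f_i(x)\le\tilde q(x)+w\,\langle\nabla V(x),e^i-x\rangle+C\epsilon\rho(x).\tag{13}$$

Next, there is $\delta>0$ such that

$$\tilde q\le Q^*(\tilde f)-\delta\rho\quad\text{on }\Delta.\tag{14}$$

Indeed, in a small fixed box about $x^*$, contained in $\{|z-z^*|\le r\}$, we have $\partial_j\tilde q\le-\delta$ for $j>s$. There $\tilde q(z,\zeta)\le\tilde q(z,0)-\delta|\zeta|$. Outside the box $q$ is bounded away from its maximum and $\rho\le2$, so (14) holds there after decreasing $\delta$.

For $C\epsilon\le\delta$, (13) and (14) give (3) for $\tilde f$, with $c=Q^*(\tilde f)$. It remains to check (2). If $\lambda x\le x'$, then $x'=\lambda x+(1-\lambda)x''$ for some $x''\in\Delta$, so $|x-x'|\le\sqrt2\,(1-\lambda)$. For small $\epsilon$ this gives

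$$\log w(x)-\log w(x')\le1-\lambda\le-\log\lambda .$$

Thus $(w,V)$ is monotone, and Theorem 2(a) applies. **QED**

*Proof of (ii):* In these cases $T_I\cap\ker a$ contains two independent vectors $\xi,\xi'$. The vectors $x^*,\xi,\xi'$ are then independent, so some antisymmetric $K$ has $Kx^*=0$ and $\langle K\xi,\xi'\rangle=1$.

The perturbation changes neither $q$ nor $a$. It changes $\Omega(\xi,\xi')$ from $0$ to $2\epsilon$, whereas (4) would require this number to vanish. By Theorem 2(b), $v(\tilde f)>Q^*(\tilde f)$. **QED**
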